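# STRONG APPROXIMATIONS OF THE QUANTILE PROCESS ALONG ARBITRARY SETS OF SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

Let $u_n$ be the uniform quantile process, $S$ an infinite set of sample sizes, and $r_n\ge\log n$ a nondecreasing sequence with $n^{-1/2}r_n$ nonincreasing. A series test is given which decides whether $n^{1/2}u_n$, $n\in S$, can be uniformly approximated by one Kiefer process with almost sure error $O(r_n)$. When the test fails, no Gaussian process, whatever its mean and covariance, and no process with independent increments attains this rate. In particular the Bahadur–Kiefer rate is optimal in both classes. Along $n_k=[\exp\theta^k]$, $\theta>1$, the error $O(\log n)$ is attainable if and only if $\theta\ge 3/2$. The test carries over to general quantile processes under the Csörgő–Révész conditions with $\gamma<2$.

*AMS subject classifications.* Primary 62G30; Secondary 60F15.

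*Key words and phrases.* Quantile process, Kiefer process, strong approximation, subsequences, integral test.

## 1. Introduction

Let $U_1,U_2,\dots$ be independent uniform $(0,1)$ rv. Write $E_n$ for the empirical distribution function of the first $n$ of them and $U_{1:n}\le\dots\le U_{n:n}$ for their order statistics. With $I(y)=y$, put

$$Q_n(0)=0,\qquad Q_n(y)=U_{k:n}\quad\text{if}\quad \frac{k-1}{n}<y\le \frac kn,$$

$$V_n=Q_n-I,\qquad u_n=n^{1/2}V_n .$$

For a function $f$ on $[0,1]$, let $\|f\|=\sup|f|$ and $\omega(f,h)=\sup_{|s-t|\le h}|f(s)-f(t)|$. A Brownian bridge $B(y)$ and a Kiefer process $K(y,t)$ are continuous centred Gaussian processes with respective covariances $y\wedge y'-yy'$ and $(t\wedge t')(y\wedge y'-yy')$. The letter $C$ stands for absolute constants, not always the same.

The following results are known.

**THEOREM A** (Komlós, Major and Tusnády (1975)). *For each $n$ one can construct a Brownian bridge $B$ and a Kiefer process $K$ such that, for all $x\ge0$,*

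$$P\{\|n(E_n-I)-n^{1/2}B\|>C(\log 2n+x)\}\le Ce^{-x},$$

$$P\{\max_{k\le n}\|k(E_k-I)-K(\cdot,k)\|>C(\log 2n+x)\log 2n\}\le Ce^{-x}.$$

**THEOREM B** (Csörgő and Révész (1975, 1978)). *There are Brownian bridges $B_n$ and a Kiefer process $K$ such that*

$$P\{\|n^{1/2}u_n-n^{1/2}B_n\|>C\log n\}\le Cn^{-2},\tag{1.1}$$

$$\|n^{1/2}u_n-K(\cdot,n)\|=O(b_n)\ \text{ a.s.},\qquad b_n=(n\log\log n)^{1/4}(\log n)^{1/2}.\tag{1.2}$$

In Remark 2 of their 1978 paper, Csörgő and Révész point out that the joint law of the $B_n$ is unknown, which prevents the use of (1.1) for strong laws. They also suggest that the rate in (1.2), which is that of Kiefer (1970), is far from optimal. The latter turned out not to be so.

**THEOREM C** (Deheuvels (1998)). *There is no Kiefer process for which (1.2) holds with $o(b_n)$ in place of $O(b_n)$.*

A weaker form appears in Deheuvels (1997). Deheuvels (2000) obtained better rates with iterated Kiefer processes, which are not Gaussian.

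Theorem C concerns one covariance function and all sample sizes. It leaves open whether the bridges of (1.1) can be jointly Gaussian with some other covariance. It also says nothing about a sample that is inspected only at selected sizes. We therefore ask: *for which sets of sample sizes can the bridges of (1.1) be chosen jointly Gaussian, and what is the best rate when they cannot?*

The answer depends only on pairs of sample sizes. For $m<n$ put

$$\Delta(m,n)=\Big(\frac mn\Big)^{3/4}(n-m)^{1/4}\Big\{\log\Big(e+\frac{m^3}{n(n-m)}\Big)\Big\}^{1/2}.\tag{1.3}$$

Call a positive sequence $r_n$ a *rate* if, for large $n$, it is nondecreasing, $n^{-1/2}r_n$ is nonincreasing, and $r_n\ge\log n$. Given a rate and an infinite set $S$ of positive integers, define

$$a_j=\inf\{(r_m/\Delta(m,n))^4:\ m,n\in S,\ m<n,\ 2^j\le m<2^{j+1}\},\qquad \inf\emptyset=\infty .\tag{1.4}$$

We show that a Kiefer process attains the error $O(r_n)$ along $S$ if and only if $\sum_je^{-ca_j}<\infty$ for some $c>0$. The condition remains necessary if the Kiefer process is replaced by any Gaussian process, or by any process with independent increments.

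Section 2 compares the quantile functions of two nested samples. Section 3 constructs the Kiefer process, and Section 4 proves the lower bound. Section 5 contains the test, some special cases, and the extension to general distributions. Besides Theorems A and B we need

**THEOREM D** (Zaitsev (1998)). *Let $\Sigma_k$ be the partial sums of i.i.d. random vectors in $\mathbb R^2$ with mean zero, identity covariance and a moment generating function finite near the origin. For each $m\ge 2$ there is a standard planar Wiener process $W$ such that*

$$P\{\max_{k\le m}|\Sigma_k-W(k)|>c\log m\}\le cm^{-2},$$

*where $c$ depends only on the law of the summands.*

The probability space is assumed to carry a sequence of independent uniform rv, independent of the sample, which we call randomizers. We use the transfer theorem (Kallenberg (2002), Theorem 6.10): given a pair $(X,Z)$ of random elements of Borel spaces and a copy $X'$ of $X$, there is a function $Z'$ of $X'$ and an independent randomizer such that $(X',Z')$ is a copy of $(X,Z)$.

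## 2. The distance between the quantile functions of two nested samples

Let $m<n$, with $m$ large. "With high probability" will mean with probability at least $1-Cm^{-2}$, uniformly in $n$. Put

$$\rho=(m/n)^{1/2},\qquad \delta=(1/m-1/n)^{1/2},\qquad \ell=\log(e+\rho^4/\delta^2).$$

Then $(2m)^{-1}\le\delta\le m^{-1/2}$, $\ell\le3\log m$, and $\Delta=\Delta(m,n)$ satisfies $\Delta^2=m\rho^2\delta\ell$.

Define the rank process $R=R_{m,n}=E_n\circ Q_m$. Since $Q_m=Q_n\circ R$,

$$V_m-V_n=(R-I)+(V_n\circ R-V_n).\tag{2.1}$$

Let $\varrho_i$ be the rank of $U_i$ among $U_1,\dots,U_i$. It is classical that $\varrho_1,\dots,\varrho_n,Q_n$ are independent. The process $R_{m,n}$ is a function of $\varrho_{m+1},\dots,\varrho_n$.

For a Brownian bridge $B$, the usual estimate of the modulus of continuity, applied to dyadic $h$, gives with high probability

$$\omega(B,h)\le C(h\log m)^{1/2}\qquad\text{for all }h\ge m^{-2}.\tag{2.2}$$

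By (1.1) it follows that, with high probability,

$$\omega(V_n,h)\le C\{(hm^{-1}\log m)^{1/2}+m^{-1}\log m\}\qquad\text{for all }h\ge0.\tag{2.3}$$

**LEMMA 1.** *There is a Brownian bridge $\beta$, a function of $R$ and a randomizer, such that with high probability*

$$\|R-I-\delta\beta\|\le Cm^{-1}\log m.$$

PROOF. By the transfer theorem it is enough to treat a copy of $R$. Let $d=n-m$, and let $E'$ be the empirical distribution function of $U_{m+1},\dots,U_n$. For $y=k/m$ we have $nR(y)=k+dE'(U_{k:m})$, that is,

$$R(y)-y=\frac dn\{(U_{k:m}-y)+(E'-I)(U_{k:m})\}.\tag{2.4}$$

As in Csörgő and Révész (1978), represent $U_{k:m}$ as $T_k/T$, where the $T_k$ are partial sums of standard exponential rv and $T=T_{m+1}$. Let $W$ be an independent Wiener process. Then

$$B'(t)=T^{-1/2}(W(Tt)-tW(T))$$

is a Brownian bridge independent of $(T_k)$. By Theorem A we may construct $E'$ from $B'$ and a randomizer so that $\|E'-I-d^{-1/2}B'\|\le Cd^{-1}\log n$ with high probability. This $E'$ is independent of $(T_k)$, as required.

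The random walk $(T_k-k,W(T_k))$ satisfies the conditions of Theorem D. Hence there are independent Wiener processes $W_1,W_2$ such that, with high probability,

$$T_k-k=W_1(k)+O(\log m),\qquad W(T_k)=W_2(k)+O(\log m),\qquad k\le m+1 .$$

With high probability the $W_i$ are also $O((m\log m)^{1/2})$ on $[0,m+1]$, and $W_i(m+1)-W_i(m)=O(\log m)$. Put $\beta_i(y)=m^{-1/2}(W_i(my)-yW_i(m))$. Substitution gives, uniformly in $y=k/m$,

$$U_{k:m}-y=\frac{T_k-k-y(T-m)}{T}=m^{-1/2}\beta_1(y)+O(m^{-1}\log m),$$

$$B'(U_{k:m})=T^{-1/2}\{W(T_k)-U_{k:m}W(T)\}=\beta_2(y)+O(m^{-1/2}\log m).$$

Thus (2.4) equals

$$dn^{-1}m^{-1/2}\beta_1(y)+d^{1/2}n^{-1}\beta_2(y)+O(m^{-1}\log m).$$

The squares of the two coefficients add up to $\delta^2$, so the main term is $\delta\beta(y)$ for a Brownian bridge $\beta$. Finally, (2.2) extends the estimate from the points $k/m$ to all $y$. ∎

From now on $B$ denotes the bridge of (1.1) for the sample size $n$, constructed from $Q_n$ and a fresh randomizer. Then $(R,\beta)$ is independent of $(Q_n,B)$. By (2.1), with high probability,

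$$\|V_n-n^{-1/2}B\|\le C\frac{\log n}{n},\qquad \|V_m-\delta\beta-n^{-1/2}B\circ R\|\le C\frac{\log m}{m}.\tag{2.5}$$

## 3. Approximation by a Kiefer process along a set of sample sizes

In this section we prove

**THEOREM 1.** *Let $S$ be infinite and let $r_n$ be a rate with $\sum_je^{-a_j}<\infty$. Then there is a Kiefer process $K$ such that*

$$\limsup_{n\in S}\ r_n^{-1}\|n^{1/2}u_n-K(\cdot,n)\|\le C\quad\text{a.s.}$$

For a Kiefer process, $Z_l=K(\cdot,l)/l$ has independent increments as $l$ decreases, and $Z_m-Z_n$ is $\delta$ times a Brownian bridge. We approximate the increments of $V_l$ by those of $Z_l$, separately for $n\le2m$ and $n>2m$. In Lemmas 2 and 4, $L\ge1$ is a number with $L^2\le3\log\log m$, and

$$\varepsilon=m^{-1}(\log m+L^{1/2}\Delta).$$

**LEMMA 2.** *Let $m<n\le2m$. There is a copy $(D_l)_{m\le l\le n}$ of $(Z_l-Z_n)_{m\le l\le n}$, a function of $\varrho_{m+1},\dots,\varrho_n$ and a randomizer, such that*

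$$P\{\max_{m\le l\le n}\|V_l-V_n-D_l\|>C\varepsilon\}\le Ce^{-L^2}.$$

PROOF. With $d=n-m$ we have $\delta\asymp d^{1/2}/m$, $\Delta\asymp d^{1/4}(\log m)^{1/2}$ and $\varepsilon\le m^{-1/2}$. The estimates below hold for all $m\le l\le n$ at once, outside an event of probability $Ce^{-L^2}$.

Apply the first part of Theorem A to $U_1,\dots,U_m$ and, independently, its second part to $U_{m+1},\dots,U_n$, both with $x=L^2$. Since $(\log 2d+L^2)\log 2d\le C\Delta$, adding the two approximations gives a version of $(Z_l)$ with

$$\|E_l-I-Z_l\|\le C\varepsilon.$$

Put $D_l=Z_n-Z_l$, which has the required law by symmetry. Lévy's maximal inequality gives $\|D_l\|\le\delta L$ and $\|Z_l\|\le Lm^{-1/2}$. As $\|E_l\circ Q_l-I\|\le1/l$, it follows that $\|Q_l-I\|\le CLm^{-1/2}$ and

$$R_{l,n}-I=(E_n-E_l)\circ Q_l+O(1/m)=D_l\circ Q_l+O(\varepsilon).$$

By (2.2) and Lévy's inequality for the seminorm $\omega(\cdot,h)$,

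$$\omega(D_l,CLm^{-1/2})\le C\delta(Lm^{-1/2}\log m)^{1/2}\le C\varepsilon .$$

Hence $\|R_{l,n}-I-D_l\|\le C\varepsilon$. This inequality involves the sample only through $\varrho_{m+1},\dots,\varrho_n$, so by transfer we may take $(D_l)$ to be a function of these ranks and a randomizer.

Finally, (2.3) gives

$$\|V_n\circ R_{l,n}-V_n\|\le\omega(V_n,\delta L+C\varepsilon)\le C\varepsilon,$$

and (2.1) completes the proof. ∎

For $n>2m$, a direct estimate of the last term of (2.1) would put $\log m$ in place of $\ell$, and this is not sharp. Instead we absorb the largest oscillations of that term into $\beta$. They are isolated by the next lemma.

**LEMMA 3.** *Let $0<h\le1$ and $x\ge1$. There is an absolutely continuous random function $g$, determined by the Brownian bridge $B$, such that*

$$\omega(B-g,h)\le C(hx)^{1/2},\qquad \mathbf E\int_0^1g'^2\le Ch^{-1}e^{-x}.$$

PROOF. Take the Schauder expansion $B=\sum_{p\ge0}\sum_{0\le k<2^p}\zeta_{pk}\phi_{pk}$, in which the $\zeta_{pk}$ are independent standard normal rv and the $\phi_{pk}'$ are the Haar functions. Let $2^{-q}\le h<2^{1-q}$, and let $g$ be the sum of the terms with $\zeta_{pk}^2>4(x+|p-q|)$. Since $\mathbf E\zeta^21\{\zeta^2>4t\}\le Ce^{-t}$,

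$$\mathbf E\int g'^2\le C\sum_p2^pe^{-x-|p-q|}\le Ch^{-1}e^{-x}.$$

Level $p$ of $B-g$ contributes at most $C(x+|p-q|)^{1/2}\min(2^{-p/2},2^{p/2}h)$ to $\omega(B-g,h)$. The minimum is at most $Ch^{1/2}2^{-|p-q|/2}$, and summation over $p$ gives the first assertion. ∎

**LEMMA 4.** *Let $n>2m$. There is a Brownian bridge $\beta^*$, a function of $R$, $Q_n$ and randomizers, which is independent of $Q_n$ and satisfies*

$$P\{\|V_m-V_n-\delta\beta^*\|>C\varepsilon\}\le Ce^{-L^2}.$$

PROOF. Here $\delta^2\ge(2m)^{-1}$. Put

$$h=\delta L,\qquad x=\ell+6\log\log m,\qquad M=\lceil(\log m)^3\rceil,$$

and let $\Pi$ denote linear interpolation at the points $i/M$. Set $\varphi=I+\delta\Pi\beta$ if $\|\Pi\beta\|\le L$, and $\varphi=I$ otherwise. The second case has probability at most $2e^{-2L^2}$. In both cases $\varphi$ maps $[0,1]$ onto itself, $\|\varphi-I\|\le h$, and $|\varphi'-1|\le2Mh\le\frac12$. With $g$ from Lemma 3 define

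$$G=B\circ\varphi-B,\qquad H_0=g\circ\varphi-g,\qquad H=\delta^{-1}n^{-1/2}(H_0-\Pi H_0).$$

We first show that $\delta(\beta+H)$ is close to $V_m-V_n$, discarding events of total probability $Ce^{-L^2}$. By (2.2), $\|\beta-\Pi\beta\|\le C/\log m$. Lemma 1 then gives $\|R-\varphi\|\le C\delta/\log m$, and (2.2) gives $\|B\circ R-B\circ\varphi\|\le C\delta^{1/2}$.

By Lemma 3, $\|G-H_0\|\le C(hx)^{1/2}$. Given $\beta$, each $G(i/M)$ is centred normal with variance at most $h$. Hence

$$P\{\|\Pi G\|>(2hx)^{1/2}\}\le2(M+1)e^{-x}\le C(\log m)^{-3}\le Ce^{-L^2},$$

and outside this event $\|\Pi H_0\|\le C(hx)^{1/2}$. Now (2.5) yields

$$\|V_m-V_n-\delta(\beta+H)\|\le C\{m^{-1}\log m+(hx/n)^{1/2}\}.\tag{3.1}$$

Write $\Lambda=m\rho^2\delta$. Then $m^2hx/n=\Lambda Lx$, $\Delta^2=\Lambda\ell$ and $\Lambda\le\rho^2/\delta$. If $\Lambda\ge\log m$, then $\ell\ge2\log\log m$ and $x\le4\ell$. If $\Lambda<\log m$, then $\Lambda Lx\le L\Delta^2+C(\log m)^2$. In both cases the right side of (3.1) is at most $C\varepsilon$.

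It remains to correct the law of $\beta+H$. Condition on $(Q_n,B,\Pi\beta)$. Then $H$ is fixed and vanishes at the points $i/M$, while $\beta-\Pi\beta$ consists of independent Brownian bridges on the $M$ subintervals. By the Cameron–Martin theorem, the conditional laws of $\beta+H$ and $\beta$ are within $(\int H'^2)^{1/2}$ in total variation. Subtracting $\Pi H_0$ does not increase $\int H_0'^2$, and $\int H_0'^2\le C\int g'^2$. Since $\rho^2/\delta\le e^\ell$, we get

$$\mathbf E\int H'^2\le C\rho^2h^{-1}e^{-x}\le C(\log m)^{-6}.$$

So the laws of $(Q_n,\beta+H)$ and $(Q_n,\beta)$ are within $C(\log m)^{-3}$ in total variation. A maximal coupling, performed conditionally on $Q_n$, gives a Brownian bridge $\beta^*$ independent of $Q_n$ with $P\{\beta^*\ne\beta+H\}\le Ce^{-L^2}$. ∎

PROOF OF THEOREM 1. Let $t_1$ be a large element of $S$. Let $t_{k+1}$ be the largest element of $S\cap(t_k,2t_k]$ if this set is nonempty, and the successor of $t_k$ in $S$ otherwise. Then $t_{k+2}>2t_k$.

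If $2^j\le t_k<2^{j+1}$, put $L_k^2=\min(a_j,2\log j)$. Since $a_j\to\infty$ and $t_1$ is large, $1\le L_k^2\le3\log\log t_k$. Moreover

$$\sum_ke^{-L_k^2}<\infty,\qquad L_k^{1/2}\Delta(t_k,t_{k+1})\le r_{t_k}.$$

Apply Lemma 2 or Lemma 4 to $(m,n,L)=(t_k,t_{k+1},L_k)$, with a fresh set $\vartheta_k$ of randomizers. We obtain a copy $D^k=(D^k_l)$ of $(Z_l-Z_{t_{k+1}})$, indexed by $l\in S\cap[t_k,t_{k+1})$. By the Borel–Cantelli lemma, a.s. for large $k$,

$$\max_l\|V_l-V_{t_{k+1}}-D_l^k\|\le Cr_{t_k}/t_k.\tag{3.2}$$

Let $\mathcal F_k$ be generated by $Q_{t_k}$, the $U_i$ with $i>t_k$, and the $\vartheta_i$ with $i\ge k$. These $\sigma$-fields decrease, and $D^k$ is $\mathcal F_k$-measurable. The ranks and randomizers used for $D^k$ are independent of $\mathcal F_{k+1}$. Hence the conditional law of $D^k$ given $\mathcal F_{k+1}$ is its conditional law given $Q_{t_{k+1}}$, which by construction is its unconditional law. The $D^k$ are therefore independent.

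For a Kiefer process $\|K(\cdot,n)\|/n\to0$ a.s. It follows that

$$K(\cdot,l)=l\Big(D_l^k+\sum_{i>k}D^i_{t_i}\Big),\qquad l\in S\cap[t_k,t_{k+1}),$$

converges and has the law of a Kiefer process on $S\cap[t_1,\infty)$. Extend it to all times by transfer.

Since $\|V_n\|\to0$ a.s., we may sum (3.2). Using $t_{i+2}>2t_i$, $l\le2t_k$ and the monotonicity properties of a rate, we get for large $k$

$$\|V_l-K(\cdot,l)/l\|\le C\sum_{i\ge k}\frac{r_{t_i}}{t_i}\le C\frac{r_{t_k}}{t_k^{1/2}}\sum_{i\ge k}t_i^{-1/2}\le C\frac{r_l}{l}.$$

This proves Theorem 1. ∎

## 4. A lower bound for Gaussian processes and for processes with independent increments

Let $Y=\{Y_n(y);\,n\in S,\,0\le y\le1\}$ be defined on the same probability space as the sample, with any joint distribution. We consider two conditions.

**(G)** $Y$ is Gaussian, jointly in $n$ and $y$, with arbitrary mean and covariance.

**(I)** For all $m<n$ in $S$, the processes $Y_m(\cdot)$ and $Y_n(\cdot)-Y_m(\cdot)$ are independent.

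A Kiefer process satisfies both. Partial sums of independent random functions satisfy (I), without any moment assumption.

**THEOREM 2.** *There is an absolute constant $\eta\in(0,1)$ with the following property. Let $S$ be infinite, and let $r_n$ be a rate with $r_n\ge\eta^{-1}\log n$ for large $n$ and $\sum_je^{-a_j}=\infty$. If $Y$ satisfies* (G) *or* (I), *then*

$$\limsup_{n\in S}\ r_n^{-1}\|n^{1/2}u_n-Y_n\|\ge\eta\quad\text{a.s.}$$

Like Deheuvels (1997), we look at local increments. By (2.5), the increment of $u_m$ over a short interval $J$ is correlated with that of $u_n$ over the displaced interval $R(J)$. When the displacement exceeds the length of $J$, the increments of $u_m$ and $u_n$ over $J$ itself become uncorrelated. We shall show that either of (G) and (I) rules this out.

**Choice of sample sizes.** Fix an absolute constant $A\ge1$ such that a Brownian bridge $\beta$ satisfies

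$$P\{\beta\ge5L\text{ on }[\tfrac13,\tfrac23]\}\;P\{\|\beta\|\le\tfrac15\}^2\ge e^{-AL^2},\qquad L\ge1.\tag{4.1}$$

To see that $A$ exists, require $\beta(\frac13),\beta(\frac23)\ge6L$, and require $\beta$ to stay within $1$ of its chord between these points. In the rest of this section the constants $C$, and those in $O(\cdot)$, do not depend on $\eta$. We take $\eta$ small enough and then $j$ large enough.

The terms with $a_j>2\log j$ have a finite sum. So there is a set $\mathcal J$ of indices of one parity, with $a_j\le2\log j$ on $\mathcal J$, such that $\sum_{\mathcal J}e^{-a_j}=\infty$. Since $\Delta(m,\cdot)$ decreases on $[2m,\infty)$, the infimum in (1.4) is attained at a pair $(m_j,n_j)$ with $n_j\le\min(S\cap[2m_j,\infty))$. Thus the intervals $(m_j,n_j]$, $j\in\mathcal J$, are disjoint, and the corresponding rank processes are independent.

Put $L_j=\max(1,a_j/A)^{1/2}$, so that $\sum_{\mathcal J}e^{-AL_j^2}=\infty$. We now drop the index $j$ and set

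$$h=\delta L,\qquad\Theta=\rho^2/h,\qquad\lambda=\tfrac1{20}(\log\Theta)^{1/2}.$$

We have $L^2\le3\log\log m$, $\ell=\log(e+\Theta^2L^2)$ and

$$(\log m)^2\le r_m^2\le CL\Delta^2=Cm\rho^2h\ell\le C\Theta L^2\ell .$$

Comparing the two ends shows that $\Theta\ge(\log m)^{5/3}$ for large $j$. Hence $\lambda\to\infty$ and $\ell\le3\log\Theta$. Using this bound, and also $\ell\le3\log m\le3r_m$, in the middle term gives

$$\log m\le\eta r_m,\qquad r_m/m\le Ch,\qquad r_mm^{-1/2}\le C\rho\lambda h^{1/2}.\tag{4.2}$$

**A statistic measuring local correlation.** Let $N=[1/(3h)]$. Call the points $y_i=\frac13+ih$, $0\le i\le N$, *nodes*, and let $J_i=[y_{i-1},y_i]$. Write $f[i]=h^{-1/2}(f(y_i)-f(y_{i-1}))$, and define

$$\Psi(f)=\frac1\lambda\log\Big(\frac1N\sum_{i=1}^Ne^{\lambda f[i]}\Big),\qquad \Phi(f,g)=\Psi(f+g)-\Psi(f)-\Psi(g).$$

The functional $\Psi$ is convex, and $|\Psi(f)-\Psi(\tilde f)|\le\max_i|f[i]-\tilde f[i]|$. By (4.2),

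$$f-\tilde f=O(\eta r_mm^{-1/2})\text{ at the nodes}\quad\Longrightarrow\quad\Psi(f)-\Psi(\tilde f)=O(\eta\rho\lambda).\tag{4.3}$$

In particular (4.3) covers errors of order $m^{-1/2}\log m$.

Call $f$ *tame* if $|f|\le\log m$ at the nodes and $\Psi(2f)\le10\lambda$. Call an event *negligible* if its probability is at most $Cj^{-5/2}$.

**LEMMA 5.** *Let $f$ be tame and nonrandom. Let $\xi[1],\dots,\xi[N]$ be centred and jointly normal with variances $v_i\le16$, each correlated with at most 20 of the others. Then, outside a negligible event,*

$$\Big|\Psi(f+\xi)-\frac1\lambda\log\Big(\frac1N\sum_ie^{\lambda f[i]+\lambda^2v_i/2}\Big)\Big|\le\rho .$$

PROOF. Put $T=\sum_ie^{\lambda(f[i]+\xi[i])}$. Since $|\sum_if[i]|\le2h^{-1/2}\log m\le N$, Jensen's inequality gives $\mathbf ET\ge Ne^{-\lambda}$.

The indices split into 21 classes, within each of which the summands are independent. The $i$th summand has $L^4$ norm at most $e^{\lambda f[i]+32\lambda^2}$. Therefore

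$$\mathbf E(T-\mathbf ET)^4\le Ce^{128\lambda^2}\Big(\sum_ie^{2\lambda f[i]}\Big)^2\le CN^2e^{148\lambda^2}.$$

As $\lambda\ge1$ and $\rho^2N\ge\Theta/4$,

$$P\{|T/\mathbf ET-1|>\rho/2\}\le Ce^{152\lambda^2}\Theta^{-2}\le C\Theta^{-3/2}\le Cj^{-5/2}.$$

Taking logarithms completes the proof. ∎

If $B$ is any Brownian bridge and $\zeta$ is an independent standard normal rv, then $W=B+\zeta I$ is a Wiener process. Outside the negligible event $|\zeta|>\Theta^{1/2}$ we have $|W[i]-B[i]|\le\rho$. So for tame nonrandom $f$ and fixed $|s|\le4$, Lemma 5 gives

$$\Psi(f+sB)=\Psi(f)+\lambda s^2/2+O(\rho)\tag{4.4}$$

outside a negligible event. Taking $f=0$ shows that, for fixed $|s|\le1$, the function $sB$ is tame outside a negligible event.

Write $R(J_i)=[R(y_{i-1}),R(y_i)]$, and let $|\cdot|$ denote length.

**LEMMA 6.** *Let $(c_\nu)$ be the single number $1$ or the triple $(\frac23,\frac23,-\frac13)$, and let superscripts $\nu$ refer to independent samples. Put*

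$$\kappa_i=h^{-1}\sum_\nu c_\nu^2\,|R^\nu(J_i)\cap J_i|.$$

*Then, outside a negligible event,*

$$\min_i\kappa_i-\tfrac1{20}\le\frac1{\rho\lambda}\Phi\Big(\sum_\nu c_\nu u_m^\nu,\sum_\nu c_\nu u_n^\nu\Big)\le\max_i\kappa_i+\tfrac1{20}.$$

PROOF. Put $f_0=\delta m^{1/2}\sum c_\nu\beta^\nu$. Since $\sum c_\nu^2=1$ and $\delta m^{1/2}\le1$, it is tame outside a negligible event. By Lemma 1, (2.2) and (4.2), with high probability all the intervals $R^\nu(J_i)$ have length

$$h+O(\delta(h\log m)^{1/2})+O(\eta h)\in[h/2,2h].$$

Condition on the $(R^\nu,\beta^\nu)$, assuming these two properties. The bridges $B^\nu$ of (2.5) are unaffected by this conditioning. Complete them to independent Wiener processes $W^\nu$ as above, and put

$$\xi=\rho\sum c_\nu W^\nu\circ R^\nu,\qquad\xi'=\sum c_\nu W^\nu.$$

By (2.5) and (4.3), outside a negligible event the statistic in the lemma equals $\Phi(f_0+\xi,\xi')+O(\eta\rho\lambda)+O(\rho)$.

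Conditionally, $\xi[i]$ has variance $v_i\le2$, $\xi'[i]$ has variance $1$, and their covariance is $\rho\kappa_i$. For fixed $\nu$ the intervals $R^\nu(J_i)$ do not overlap one another. Each of them overlaps at most three of the $J_{i'}$, and conversely. So $(\xi[i],\xi'[i])$ is correlated with at most 18 other such pairs.

Apply Lemma 5 to $f_0+\xi+\xi'$, $f_0+\xi$ and $\xi'$. With $\pi_i=e^{\lambda f_0[i]+\lambda^2v_i/2}$ we obtain

$$\Phi(f_0+\xi,\xi')=\frac1\lambda\log\frac{\sum_i\pi_ie^{\lambda^2\rho\kappa_i}}{\sum_i\pi_i}+O(\rho).$$

The main term lies between $\rho\lambda\min\kappa_i$ and $\rho\lambda\max\kappa_i$. Since $\eta$ is small and $\lambda\to\infty$, the lemma follows. ∎

The triple $(c_1,c_2,c_3)=(\frac23,\frac23,-\frac13)$ satisfies $\sum c_\nu=\sum c_\nu^2=1$. Hence this combination of three independent copies of a Gaussian process is again a copy. We need a refinement of this classical stability property.

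**LEMMA 7.** *Let $Y$ be a Gaussian process on a countable index set, defined together with the sample $U$. Let $\mathcal A$ be an event of positive probability determined by $(U,Y)$. Then there are copies $(U^\nu,Y^\nu)$, $0\le\nu\le3$, of $(U,Y)$ such that the last three are independent, $Y^0=\sum_{\nu=1}^3c_\nu Y^\nu$, and with positive probability $\mathcal A$ occurs for all four.*

PROOF. By orthogonalization, each coordinate of $Y$ is an affine function of finitely many terms of a sequence $\zeta$ of independent standard normal rv. Take independent copies $\zeta^1,\zeta^2,\zeta^3$ and put $\zeta^0=\sum c_\nu\zeta^\nu$. These determine the $Y^\nu$. Given them, draw the $U^\nu$ independently from the conditional laws of $U$ given $\zeta=\zeta^\nu$.

Let $\mathcal Z=\{z:P(\mathcal A\mid\zeta=z)>0\}$. It suffices to show that all four $\zeta^\nu$ lie in $\mathcal Z$ with positive probability. By Lévy's zero-one law, for some $k$ the set

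$$\Gamma=\{x\in\mathbb R^k:P(\zeta\in\mathcal Z\mid(\zeta_1,\dots,\zeta_k)=x)>\tfrac45\}$$

has positive Lebesgue measure.

Let $x^1,x^2,x^3$ be independent and uniform in a ball of radius $s$ about a density point of $\Gamma$. As $\sum c_\nu=1$, the point $x^0=\sum c_\nu x^\nu$ lies in the concentric ball of radius $2s$. Its density is at most $(3/2)^k$ times the maximum density of $x^1$. For small $s$, therefore, all four points lie in $\Gamma$ with positive probability.

The same then holds for the vectors of the first $k$ coordinates of $\zeta^0,\dots,\zeta^3$. Given such values of these vectors, each $\zeta^\nu$ misses $\mathcal Z$ with probability less than $\frac15$. So all four lie in $\mathcal Z$ with conditional probability at least $\frac15$. ∎

PROOF OF THEOREM 2. We use $Y$ only at the countably many nodes belonging to the indices $j\in\mathcal J$. Suppose the assertion fails. Then for some $j_0$ the event

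$$\mathcal A=\{|l^{1/2}u_l-Y_l|\le\eta r_l\text{ at the nodes, for }l=m_j,n_j\text{ and all }j\in\mathcal J,\ j\ge j_0\}$$

has positive probability. Since $r_nn^{-1/2}\le r_mm^{-1/2}$, (4.3) applies on $\mathcal A$ at both sample sizes.

We first record two facts. By Lemma 6 for a single sample and the Borel–Cantelli lemma, a.s. for large $j$,

$$R-I\ge h\text{ at all nodes}\quad\Longrightarrow\quad\Phi(u_m,u_n)\le\rho\lambda/20,\tag{4.5}$$

because then every $\kappa_i$ vanishes. Next, for three independent samples let

$$\Omega_j=\{R^1-I\ge4h,\ |R^2-I|\le h/4,\ |R^3-I|\le h/4\text{ at all nodes}\}.$$

Lemma 1, (4.1) and (4.2) give $P(\Omega_j)\ge e^{-AL_j^2}-Cm_j^{-2}$. These events are independent, so

$$\Omega_j\text{ occurs infinitely often a.s.}\tag{4.6}$$

*Case* (G). Take the four copies of Lemma 7, and work on the event that $\mathcal A$ occurs for all of them. At the nodes we then have

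$$|u_l^0-\textstyle\sum c_\nu u_l^\nu|\le3\eta r_mm^{-1/2},\qquad l=m,n.\tag{4.7}$$

By (2.1), (2.3) and (4.2), each of the four samples satisfies, a.s. for large $j$, the pointwise inequality

$$|V_m-V_n-(R-I)|\le\tfrac1{10}|R-I|+Cm^{-1}\log m\le\tfrac1{10}(|R-I|+h).\tag{4.8}$$

Let $j$ be large and let $\Omega_j$ occur. By (4.8), at the nodes $V_m^1-V_n^1\ge\frac72h$, and $|V_m^\nu-V_n^\nu|\le\frac38h$ for $\nu=2,3$. By (4.7) and (4.2),

$$V_m^0-V_n^0\ge(\tfrac73-\tfrac38-C\eta)h\ge\tfrac32h .$$

Now (4.8) gives $R^0-I\ge h$ at the nodes. Hence $\Phi(u_m^0,u_n^0)\le\rho\lambda/20$ by (4.5).

On the other hand, on $\Omega_j$ both $R^2(J_i)$ and $R^3(J_i)$ cover at least half of $J_i$. So for the triple, $\kappa_i\ge\frac12(\frac49+\frac19)=\frac5{18}$ for every $i$. Lemma 6, (4.7) and (4.3) give

$$\Phi(u_m^0,u_n^0)\ge(\tfrac5{18}-\tfrac1{20}-C\eta)\rho\lambda>\rho\lambda/20 .$$

In view of (4.6), this is a contradiction.

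*Case* (I). Put $f=m^{-1/2}Y_m$ and $w=n^{-1/2}(Y_n-Y_m)$. These are independent, and $n^{-1/2}Y_n=\rho f+w$. Let $\mathcal B_j$ be the set of pairs $(f,w)$ for which $w$ is tame and $\Phi(f,\rho f+w)\le\rho\lambda/4$.

On $\mathcal A$ we have $w=u_n-\rho u_m+O(\eta r_mm^{-1/2})$ at the nodes. By convexity, (4.3), (1.1) and (4.4), outside a negligible event this implies

$$\Psi(2w)\le\tfrac12\Psi(4u_n)+\tfrac12\Psi(-4\rho u_m)+O(\eta\lambda)\le10\lambda,$$

and also $|w|\le\log m$ at the nodes. So a.s. on $\mathcal A$, $w$ is tame for large $j$. By (4.6), the hypothesis of (4.5) holds infinitely often. Together with (4.3), this shows that

$$(f,w)\in\mathcal B_j\text{ infinitely often, a.s. on }\mathcal A.\tag{4.9}$$

Now fix a tame nonrandom $w_0$, and let $B_m$ be the bridge of (1.1). Three applications of (4.4) give, outside a negligible event,

$$\Phi(B_m,\rho B_m+w_0)=\tfrac\lambda2\{(1+\rho)^2-1-\rho^2\}+O(\rho)=\rho\lambda+O(\rho).$$

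On $\mathcal A$, outside a further negligible event, $B_m$ may be replaced by $f$ at the cost of $O(\eta\rho\lambda)$. Hence

$$\sup_{w_0}P(\mathcal A\cap\{(f,w_0)\in\mathcal B_j\})\le p_j:=Cj^{-5/2}.$$

Let $\psi=P(\mathcal A\mid f)$. Then $P(\mathcal A\cap\{\psi<p_j^{1/2}\})\le p_j^{1/2}$. By the independence of $f$ and $w$,

$$P\{\psi\ge p_j^{1/2},\ (f,w)\in\mathcal B_j\}\le p_j^{-1/2}\sup_{w_0}\mathbf E\big[\psi\,1\{(f,w_0)\in\mathcal B_j\}\big]\le p_j^{1/2}.$$

Thus $P(\mathcal A\cap\{(f,w)\in\mathcal B_j\})\le Cj^{-5/4}$. This is summable, which contradicts (4.9) and completes the proof of Theorem 2. ∎

## 5. The series test, some special cases, and the general quantile process

Theorems 1 and 2 together give our main result.

**THEOREM 3.** *Let $S$ be an infinite set of positive integers, let $r_n$ be a rate, and define $a_j$ by (1.4).*

(i) *If $\sum_je^{-ca_j}<\infty$ for some $c>0$, there is a Kiefer process with $\|n^{1/2}u_n-K(\cdot,n)\|=O(r_n)$ a.s. along $S$.*

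(ii) *If the series diverges for every $c>0$, then every $Y$ satisfying* (G) *or* (I) *has*

$$\limsup_{n\in S}\ r_n^{-1}\|n^{1/2}u_n-Y_n\|=\infty\quad\text{a.s.}$$

PROOF. Replacing $r_n$ by $c^{1/4}r_n$ multiplies $a_j$ by $c$. For (i), apply Theorem 1 with one large $c$. For (ii), apply Theorem 2 and let $c\to\infty$. ∎

In case (i) we call $r_n$ *attainable along* $S$. Our first consequence extends Theorem C from Kiefer processes to both of the larger classes.

**COROLLARY 1.** *If $\{Y_n;\,n\ge1\}$ satisfies* (G) *or* (I), *then*

$$\limsup_{n\to\infty}\ b_n^{-1}\|n^{1/2}u_n-Y_n\|\ge\eta/2\quad\text{a.s.}$$

*In particular, bridges $B_1,B_2,\dots$ satisfying (1.1) are never jointly Gaussian.*

PROOF. Take $S=\{2^j\}$ and $r_n=b_n/2$. For large $m$ we have $\Delta(m,2m)^4\ge m(\log m)^2/9$. Hence $a_j\le\log j$ for large $j$, and Theorem 2 applies. ∎

Next we determine how sparse a sequence must be for the logarithmic rate to survive.

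**COROLLARY 2.** *Let $S=\{n_k\}$ with $n_{k+1}\ge2n_k$ for large $k$, and define $s_k$ by*

$$n_{k+1}=s_k\,\frac{n_k^{3/2}\log\log n_k}{(\log n_k)^2}.$$

*Then $\log n$ is attainable along $S$ if and only if $\sum_ke^{-cs_k^2}<\infty$ for some $c>0$.*

PROOF. Put $z_k=n_k^3/n_{k+1}^2$. For large $k$, the dyadic block containing $n_k$ contains no other element of $S$, and for this block

$$a_j\asymp\frac{(\log n_k)^4}{z_k\log^2(e+z_k)},\qquad s_k^2=\frac{(\log n_k)^4}{z_k(\log\log n_k)^2}.$$

The two quantities are of the same order when $\log n_k\le z_k\le(\log n_k)^5$. For smaller $z_k$, both exceed a positive multiple of $(\log n_k)^2$, so these terms are summable in both series. For larger $z_k$ both tend to zero, so infinitely many such terms make both series diverge. Now apply Theorem 3. ∎

For instance, $s_k\ge(\log k)^{1/2}$ is enough, while $s_k=o((\log k)^{1/2})$ is not.

**REMARK 1.** Let $n_k=[\exp\theta^k]$ with $\theta>1$. By Corollary 2, $\log n$ is attainable exactly when $\theta\ge\frac32$. For $1<\theta<\frac32$ consider

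$$r_n=n^{(3-2\theta)/4}(\log n)^{1/2}(\log\log\log n)^{1/4}.$$

The block containing $n_k$ has $a_j\asymp\log k$. So Theorem 1 applies to a large multiple of $r_n$, and Theorem 2 to a small multiple. Thus $r_n$ is the exact order of the best approximation under (G) or (I), and every exponent between $0$ and $\frac14$ occurs for some $S$.

**REMARK 2.** Sample sizes that are very close together can also share a Kiefer process at the logarithmic rate. Let $S$ consist of the integers in the windows $[n_k,n_k+d_k]$, where $n_1\ge3$, $n_{k+1}\ge n_k^2$ and $1\le d_k\le n_k$. Pairs from different windows have bounded $\Delta$. The largest $\Delta^4$ within the $k$th window is of order $d_k(\log n_k)^2$. Hence $\log n$ is attainable if and only if $\sum_k\exp(-c(\log n_k)^2/d_k)<\infty$ for some $c>0$.

Finally, let $X_1,X_2,\dots$ be i.i.d. rv with a continuous distribution function $F$, and put $U_i=F(X_i)$. Their quantile process is

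$$q_n(y)=n^{1/2}\{F^{-1}(Q_n(y))-F^{-1}(y)\},\qquad0<y<1.$$

The following is contained in Theorem 3 of Csörgő and Révész (1978).

**THEOREM E** (Csörgő and Révész (1978)). *Let $a=\sup\{x:F(x)=0\}$ and $b=\inf\{x:F(x)=1\}$. Let $F$ be twice differentiable with $F'>0$ on $(a,b)$, and suppose that*

$$\sup_{a<x<b}F(x)(1-F(x))\frac{|F''(x)|}{F'(x)^2}\le\gamma<\infty .$$

*Suppose also that $F'$ is nondecreasing near $a$ and nonincreasing near $b$. Then*

$$n^{1/2}\sup_{0<y<1}|F'(F^{-1}(y))q_n(y)-u_n(y)|$$

*is a.s. $O(\log n)$ if $\gamma<2$, and a.s. $O((\log n)^\gamma)$ if $\gamma\ge2$.*

**THEOREM 4.** *Let $F$ satisfy the conditions of Theorem E, and let $r_n$ be a rate. If $\gamma\ge2$, assume in addition that $r_n\ge(\log n)^\gamma$ for large $n$. Then both parts of Theorem 3 hold with $F'(F^{-1}(y))q_n(y)$ in place of $u_n(y)$, the suprema being taken over $0<y<1$.*

PROOF. By Theorem E the two processes, multiplied by $n^{1/2}$, differ by $O(r_n)$ a.s. The lower bound of Section 4 uses only points of $[\frac13,\frac23]$. So neither alternative of Theorem 3 is affected. ∎
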